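# ESTIMATING DENSITY FUNCTIONS BY CONSTRAINED MAXIMUM LIKELIHOOD: EXACT THRESHOLDS FOR CONSISTENCY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong and Wets proved consistency of the maximum likelihood density estimator over a fixed, bounded, closed convex set in a reproducing kernel Hilbert space, under an envelope condition. We let the norm bound $\rho_\nu$ tend to infinity with the sample size $\nu$, and determine how fast it may grow. The other constraints must be convex and must admit a density that is positive almost surely under the sampling law. For iid samples, $\rho_\nu=O(\sqrt\nu)$ is necessary and sufficient for consistency in all separable reproducing kernel Hilbert spaces. For a translation invariant kernel whose spectral density $\sigma$ is positive, with closed convex upper level sets, the condition $\int\min(1,\rho_\nu^2\sigma)=o(\nu)$ is sufficient, even for pairwise independent samples (with convergence in probability). For iid samples and no other constraints it is also necessary for the fitted values to be consistent, whatever the true density. Under a growth condition satisfied by Sobolev and Gaussian kernels, it is necessary for $L^1$-consistency as well. An example shows that this growth condition cannot be dropped.

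**Key Words:** constrained maximum likelihood estimation, consistency, reproducing kernel Hilbert space, spectral density, misspecification, overfitting.

---

A density $h^0$ is to be estimated from observations $\xi^1,\dots,\xi^\nu$ and from prior information, expressed as constraints. Dong and Wets [3] maximize the likelihood over the densities in a Hilbert space $H$ that satisfy the constraints. Their main consistency result [3, Theorem 7.12 and Corollary 7.13] concerns a closed, bounded, convex set $S$ of densities. If $H$ has a reproducing kernel and $\sup_{h\in S}h$ is summable, then, under a further assumption on one member of $S$, weak cluster points of the estimators minimize the Kullback-Leibler discrepancy from $h^0$ over $S$.

A fixed bound on the norm is seldom known, and it excludes every density outside $H$. One would rather impose $\|h\|\le\rho_\nu$ and let $\rho_\nu\to\infty$. If the bound grows too quickly, however, the estimator puts spikes on the observations. This paper locates the dividing line.

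We assume throughout that the constraints are convex and admit a density that is positive almost surely under the sampling law. No envelope, closedness, moment or smoothness condition is imposed on the model or on $h^0$, and the constraints may exclude $h^0$. There are two answers.

*When nothing is known about the kernel.* For iid samples, $\rho_\nu=O(\sqrt\nu)$ gives almost sure consistency in every separable reproducing kernel Hilbert space. For any other sequence of radii there is a space in which, with no other constraints, the estimator is $L^1$-inconsistent for every density (Theorem 6.1 and Corollary 7.6).

*When the kernel is translation invariant.* Suppose its spectral density $\sigma$ is positive and has closed convex upper level sets. Sobolev spaces on open sets are covered too. The threshold is
$$\int\min(1,\rho_\nu^2\sigma(\omega))\,d\omega=o(\nu).$$
This gives consistency, almost surely for iid samples and in probability for pairwise independent ones (Theorem 6.3). If it fails, the samples are iid, and there are no other constraints, then the fitted values are inconsistent for every $h^0$. Under the growth condition (1.3), so is the estimator in $L^1$ (Theorem 7.5).

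The estimator is introduced in §1 and its limit in §2. Earlier work is discussed in §3. The tools are collected in §4 and §5. Consistency is proved in §6, which also recovers the conclusion of [3] described above, and the converses are proved in §7. In §8 we exhibit an irregular kernel for which the estimator overfits and yet converges in $L^1$ to the uniform density.

## 1. The argmin estimator

The observations have a common law $P$ with Lebesgue density $h^0$ on a Borel set $\Xi\subset\mathbb R^d$. They are always assumed to be pairwise independent (*piid*); full independence (*iid*) is stated when needed. The empirical measure is $P^\nu$. We write $Pf=\int f\,dP$, and $\mathbb E$ for expectation over the sample. The strong law of large numbers holds for integrable piid variables [5], and is used without comment.

Let $(H,\|\cdot\|)$ be a separable Hilbert space of Borel functions on $\Xi$ with a reproducing kernel, so that $h(\xi)=\langle h,k_\xi\rangle$. The prior information is a convex set $A\subset H$. Given deterministic radii $\rho_\nu\to\infty$, put
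$$S=\Big\{h\in A\ \Big|\ h\ge0,\ \int_\Xi h=1\Big\},\qquad S^\nu=\{h\in S\mid \|h\|\le\rho_\nu\}.$$
The standing assumption is that *some $h^+\in S$ is positive $P$-almost surely*. We consider only those $\nu$ for which $\rho_\nu\ge2\|h^+\|$.

An *argmin estimator* is a measurable choice of $\hat h^\nu\in S^\nu$ such that
$$-P^\nu\ln\hat h^\nu\le\inf_{h\in S^\nu}(-P^\nu\ln h)+\varepsilon_\nu,\tag{1.1}$$
where $\varepsilon_\nu\ge0$ is deterministic and tends to $0$. The infimum is almost surely finite. Exact minimizers are included whenever they exist. For $\varepsilon_\nu>0$, an estimator can always be selected from a countable dense subset of $S^\nu$. If $S$ is bounded, then $S^\nu=S$ for large $\nu$, as in [3].

The sharpest results concern the following spaces. Write $\mathcal Ff(\omega)=\int e^{-2\pi i\omega\cdot x}f(x)\,dx$. By a *spectral density* we mean an even, integrable function $\sigma:\mathbb R^d\to(0,\infty)$ whose level sets $\Omega_s=\{\sigma\ge s\}$ are closed and convex. Let $H_\sigma$ be the space of continuous $f\in L^2(\mathbb R^d)$ with
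$$\|f\|_\sigma^2=\int|\mathcal Ff|^2/\sigma<\infty .$$
Its reproducing kernel is $(\mathcal F^{-1}\sigma)(x-y)$.

We say that $H$ is *of type $\sigma$* if $\Xi$ is open and every compact $B\subset\Xi$ has a *cutoff*. This is a continuous $\chi:\mathbb R^d\to[0,1]$, equal to $1$ on $B$ and to $0$ off $\Xi$, such that multiplication by $\chi$ is bounded from $H$ to $H_\sigma$ and from $H_\sigma$ to $H$. The space $H_\sigma$ is itself of type $\sigma$, with $\chi\equiv1$.

Define
$$N(\rho)=\int\min(1,\rho^2\sigma(\omega))\,d\omega.\tag{1.2}$$
The function $N$ is continuous, nondecreasing and unbounded, and $N(\rho)/\rho^2$ is nonincreasing. We call $\sigma$ *regular* if, for some $L>1$,
$$N(L\rho)\le\tfrac12L^2N(\rho)\quad\text{for all large }\rho.\tag{1.3}$$
The three spectral densities below are regular.

**Example 1.1.** *Sobolev spaces.* For an open set $\Xi$ and an integer $p>d/2$, the spaces $H^p(\Xi)$ and $H^p_0(\Xi)$ are of type $(1+|\omega|^2)^{-p}$, with smooth compactly supported cutoffs. Here $N(\rho)\asymp\rho^{d/p}$, and the threshold is $\rho_\nu=o(\nu^{p/d})$.

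**Example 1.2.** *Anisotropic smoothness.* Let $\sigma=(1+\sum_j|\omega_j|^{2p_j})^{-1}$, with $p_j>0$ and $\gamma=\sum_j1/p_j<2$. Then $N(\rho)\asymp\rho^\gamma$, and the threshold is $\rho_\nu=o(\nu^{1/\gamma})$.

**Example 1.3.** *The Gaussian kernel.* For $\sigma=e^{-|\omega|^2}$ one has $N(\rho)\asymp(\ln\rho)^{d/2}$, and the threshold is $\ln\rho_\nu=o(\nu^{2/d})$.

## 2. The limit problem

The Kullback-Leibler discrepancy from $h^0$ may be infinite throughout $S$, so we identify the limit by a first order condition. Let $\bar S$ be the closure of $S$ for convergence in $P$-probability. It is convex. By Fatou's lemma, $P(h/h^0)\le1$ for $h\in\bar S$, so it is also bounded in probability.

Kardaras [10, Theorem 1.1(4)] proved the following. A convex set of nonnegative random variables that is closed and bounded in probability, and has an almost surely positive member, contains exactly one almost surely positive $h^*$ with $P(h/h^*)\le1$ for all members $h$. Thus there is a unique $h^*\in\bar S$ such that
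$$P(h/h^*)\le1\quad\text{for all }h\in\bar S.\tag{2.1}$$
We fix a positive, finite Borel version of it.

By Jensen's inequality, $P\ln(h/h^*)\le0$ on $\bar S$, so $h^*$ minimizes the Kullback-Leibler discrepancy. It is the reverse information projection of $h^0$; see [11]. If $h^0$ belongs to the $L^1$-closure of $S$, uniqueness gives $h^*=h^0$.

We measure the error in the population and at the observations:
$$D_\nu=P\Big|\frac{\hat h^\nu}{h^*}-1\Big|,\qquad d_\nu=P^\nu\min\Big(1,\Big|\frac{\hat h^\nu}{h^*}-1\Big|\Big).$$
The estimator is *consistent* if $D_\nu+d_\nu\to0$. When $h^*=h^0$,
$$\|\hat h^\nu-h^0\|_1=2\int(h^0-\hat h^\nu)_+\le2D_\nu .$$

## 3. Relation to the literature

Royset and Wets [18] extended the epi-convergence method of [3] to closed classes of upper semicontinuous functions, and to sieves, under a local integrability condition. Their classes need not be convex, and their conclusions concern cluster points in the Attouch-Wets distance. We use convexity instead of epi-convergence. For a fixed Sobolev ball on an interval, Nickl [14] and Gach and Pötscher [6] obtain consistency and, under positivity assumptions, rates and limit laws. Growing constraint sets belong to the method of sieves; see Geman and Hwang [7].

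For convex models, the replacement of the log-likelihood by a bounded function of the likelihood ratio is due to Pfanzagl [16] and van de Geer [19]. Patilea [15] treats misspecification, and Baraud and Birgé [1] give robust Hellinger bounds. Section 4 is a version of their argument. Such methods, combined with entropy estimates, already give sufficient conditions in cases such as iid sampling from a Sobolev density on a bounded domain. They do not address necessity.

The model for Theorem 7.5 is Devroye's equivalence theorem [2] for kernel density estimators, which are linear in the empirical measure. Eggermont and LaRiccia [4] obtain $L^1$ results for Good's univariate penalized estimator by comparing it with a kernel estimator. In regression, Rakhlin and Zhai [17] prove inconsistency of Laplace kernel interpolation. Haas, Holzmüller, von Luxburg and Steinwart [8] extend this to overfitting estimators, and show that kernels with a spiky component can overfit harmlessly; §8 borrows that idea. The function $N$ is a Fourier analogue of the effective dimension of kernel regression [20].

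To our knowledge, the spectral criterion, its necessity for the constrained likelihood estimator, and the exact kernel-free threshold are new.

A second alternative in [3, Theorem 7.12] allows spaces without continuous evaluations. We do not treat it, because consistency can then fail. In $L^2[0,1]$, with $A=\{h\le2\}$, every feasible density that equals $2$ near the observations maximizes the likelihood.

## 4. Optimality conditions

**Lemma 4.1.** *For each $M\ge1$ there are numbers $\delta_\nu\to0$ such that, almost surely,*
$$P^\nu\min(M,u/\hat h^\nu)\le1+\delta_\nu\quad\text{for all }u\in S^\nu,\tag{4.1}$$
$$P^\nu\min(M,u/\hat h^\nu)\le(1+\delta_\nu)(1+\|u\|^2/\rho_\nu^2)\quad\text{for all }u\in S.\tag{4.2}$$

**Proof.** Let $u\in S^\nu$, $y=\min(M,u/\hat h^\nu)$ and $0<s\le\frac12$. Compare $\hat h^\nu$ with $(1-s)\hat h^\nu+su$ in (1.1). Since $\ln(1+x)\ge x-x^2$ for $x\ge-\frac12$,
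$$\varepsilon_\nu\ge P^\nu\ln(1+s(y-1))\ge s(P^\nu y-1)-s^2M^2 .$$
The choice $s=\min(\frac12,\sqrt{\varepsilon_\nu}+1/\nu)$ gives (4.1).

If $u\in S$ and $\|u\|>\rho_\nu$, put $s=\rho_\nu/(2\|u\|)$ and apply (4.1) to $su+(1-s)h^+\in S^\nu$. This bounds the left side of (4.2) by $(1+\delta_\nu)/s$, and $1/s\le1+\|u\|^2/\rho_\nu^2$. □

Put $\psi(y)=(y-1)/(y+1)$. For $y\ge0$,
$$\tfrac12\big(1-\min(4,1/y)\big)+\tfrac12\psi(y)^2\le\psi(y)\le\tfrac12(y-1)-\tfrac12\psi(y)^2.\tag{4.3}$$
The right inequality follows from $\frac12(y-1)-\psi=\frac12(y+1)\psi^2$. For $y\ge\frac14$ the left one follows from it, because $\psi(1/y)=-\psi(y)$. For $y<\frac14$, use $\psi-\frac12\psi^2\ge-\frac32$.

Now let
$$\Phi_h=\psi(h/h^*),\qquad Z_\nu=\sup_{h\in S^\nu}|(P^\nu-P)\Phi_h| .$$
The supremum is measurable because $H$ is separable.

**Lemma 4.2.** *If $Z_\nu\to0$ almost surely, or in probability, then $D_\nu+d_\nu\to0$ in the same sense.*

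**Proof.** Let $y=\hat h^\nu/h^*$. For $\eta\in(0,1)$, choose $u\in S$ such that $P\{u<(1-\eta)h^*\}\le\eta$. By (4.1), almost surely
$$(1-\eta)\limsup_\nu P^\nu\min(4,1/y)\le1+4\eta .$$
Hence $\limsup_\nu P^\nu\min(4,1/y)\le1$ almost surely.

Integrate the left inequality of (4.3) with respect to $P^\nu$, and the right one with respect to $P$. Since $Py\le1$ by (2.1),
$$(P^\nu+P)\psi(y)^2\le2Z_\nu+\big(P^\nu\min(4,1/y)-1\big)_+ .$$
To conclude, note that $\min(1,|y-1|)\le3|\psi(y)|$ and $P|y-1|\le2P(1-y)_+$. □

When $Z_\nu$ is computed from an iid sample, changing one observation changes it by at most $2/\nu$. The bounded differences inequality [13] then gives $\Pr\{|Z_\nu-\mathbb EZ_\nu|>\eta\}\le2e^{-\nu\eta^2/2}$. Consequently,
$$\text{for iid samples, }\ \mathbb EZ_\nu\to0\ \text{ implies }\ Z_\nu\to0\text{ almost surely.}\tag{4.4}$$

## 5. Cells and bumps

Fix a spectral density $\sigma$. In this section $C$ denotes constants that depend only on $d$. The first lemma limits the variation of functions in $H_\sigma\cap L^1$. The second constructs nonnegative functions that vary as much as the norm allows.

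**Lemma 5.1** (cells). *For every sufficiently large $v$, there is a tiling of $\mathbb R^d$ by translates $Q$ of a parallelepiped of volume $1/v$, whose diameter tends to $0$ as $v\to\infty$, with the following property. Every $f\in H_\sigma\cap L^1$ can be written as $f_1+f_2$, where*
$$\sum_Q\sup_Q|f_1|\le Cv\|f\|_1,\qquad \sum_{Q'}\operatorname{vol}(Q')\operatorname{osc}_{Q'}f_1\le\frac Cm\|f\|_1,\tag{5.1}$$
$$\sum_Q\sup_Qf_2^2\le C\,\frac{N(r)}{r^2}\,\|f\|_\sigma^2\quad\text{whenever }r>0\text{ and }N(r)<v.\tag{5.2}$$
*Here $m\ge1$ is any integer, and the $Q'$ are obtained by dividing each $Q$ into $m^d$ congruent parallelepipeds.*

**Proof.** Let $t=\sup\{s\mid\operatorname{vol}\Omega_s\ge v\}$. Then
$$\operatorname{vol}\{\sigma>t\}\le v\le\operatorname{vol}\Omega_t,$$
and $t\to0$ as $v\to\infty$. The convex sets $\{\sigma>t\}$ increase to $\mathbb R^d$, so they eventually contain any given ball. A suitable Minkowski convex combination of $\operatorname{cl}\{\sigma>t\}$ and $\Omega_t$ is a symmetric convex body $\Gamma$ with
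$$\{\sigma>t\}\subset\Gamma\subset\Omega_t,\qquad\operatorname{vol}\Gamma=v .$$

Let $\mathbb B$ be the unit ball. By John's theorem [9], a symmetric convex body $\Omega$ lies between a centered ellipsoid and its dilate by $\sqrt d$. So there is a positive definite matrix $T_\Omega$ with
$$\det T_\Omega=\operatorname{vol}\Omega,\qquad c_d^{-1}T_\Omega\mathbb B\subset\Omega\subset c_dT_\Omega\mathbb B,$$
where $c_d$ depends only on $d$. Write $T=T_\Gamma$, and take as cells the sets $T^{-1}(j+[0,1)^d)$, $j\in\mathbb Z^d$. Their diameter tends to $0$ because $\Gamma$ contains larger and larger balls.

Fix an even Schwartz function $\varphi$ with $0\le\mathcal F\varphi\le1$ and $\mathcal F\varphi=1$ on $c_d\mathbb B$. Put $\varphi_\Omega(x)=\operatorname{vol}(\Omega)\varphi(T_\Omega x)$. Then $0\le\mathcal F\varphi_\Omega\le1$, and $\mathcal F\varphi_\Omega=1$ on $\Omega$. If $\Omega\supset\Gamma$, comparing support functions gives $|T_\Omega x|\ge c_d^{-2}|Tx|$. The decay of $\varphi$ therefore yields
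$$\sum_Q\sup_{x\in Q}|\varphi_\Omega(x-y)|\le C\operatorname{vol}\Omega\qquad(y\in\mathbb R^d,\ \Omega\supset\Gamma).\tag{5.3}$$

Set $f_1=\varphi_\Gamma*f$ and $f_2=f-f_1$. The first inequality of (5.1) follows from (5.3). For the second, note that $|T(x-x')|\le\sqrt d/m$ for $x,x'\in Q'$, and that $\sum_Q\sup_{x\in Q}|\nabla\varphi(T(x-y))|\le C$.

To prove (5.2), put $s_j=2^{-j}t$. Summing a geometric series gives
$$\min(\sigma,t)\le\sum_{j\ge1}s_j1_{\Omega_{s_j}}\le2\min(\sigma,t).\tag{5.4}$$
Choose points $x_Q\in Q$ and real numbers $b_Q$ for finitely many cells. The transform $\mathcal Ff_2$ vanishes on $\Gamma$, satisfies $|\mathcal Ff_2|\le|\mathcal Ff|$, and $\sigma\le t$ off $\Gamma$. By the Cauchy-Schwarz inequality and (5.4),
$$\Big(\sum_Qb_Qf_2(x_Q)\Big)^2\le\|f\|_\sigma^2\int\min(\sigma,t)\Big|\sum_Qb_Qe^{2\pi i\omega\cdot x_Q}\Big|^2d\omega$$
$$\le\|f\|_\sigma^2\sum_js_j\sum_{Q,\tilde Q}b_Qb_{\tilde Q}\,\varphi_{\Omega_{s_j}}(x_Q-x_{\tilde Q}).$$
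By (5.3), the $j$-th symmetric matrix here has absolute row sums at most $C\operatorname{vol}\Omega_{s_j}$. Using (5.4) again, the last expression is at most
$$C\|f\|_\sigma^2\Big(\int\min(\sigma,t)\Big)\sum_Qb_Q^2 .$$
If $N(r)<v$, then $t<r^{-2}$, since otherwise $N(r)\ge\operatorname{vol}\Omega_t\ge v$. Hence $\int\min(\sigma,t)\le N(r)/r^2$. Take $b_Q=f_2(x_Q)$, and then the supremum over the points and the finite families of cells. □

**Lemma 5.2** (bumps). *For every sufficiently large $r$ there is an even, continuous probability density $w_r$ such that $w_r\le w_r(0)=2^{-d}N(r)$ and*
$$\|w_r*\mu\|_\sigma^2\le r^2\iint w_r(x-y)\,\mu(dx)\mu(dy)\tag{5.5}$$
*for every finite measure $\mu$. Moreover, $w_r*f\to f$ in $L^1$ as $r\to\infty$, for each $f\in L^1$.*

**Proof.** For $0<s\le1$ let $\Gamma_s=\frac12\Omega_{s/r^2}$. We average the associated Fejér kernels:
$$w_r=\int_0^1\frac{|\mathcal F^{-1}1_{\Gamma_s}|^2}{\operatorname{vol}\Gamma_s}\,ds .$$
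Each integrand is a probability density, by Plancherel's theorem. Its maximum is $\operatorname{vol}\Gamma_s$, attained at $0$, and $\int_0^1\operatorname{vol}\Gamma_s\,ds=2^{-d}N(r)$.

The Fourier transform of the integrand is $\operatorname{vol}(\Gamma_s\cap(\Gamma_s+\omega))/\operatorname{vol}\Gamma_s$. It lies in $[0,1]$ and vanishes off $\Omega_{s/r^2}$. Thus $0\le\mathcal Fw_r\le\min(1,r^2\sigma)$, and
$$\|w_r*\mu\|_\sigma^2\le r^2\int\mathcal Fw_r\,|\mathcal F\mu|^2,$$
which is (5.5).

If $\omega\in\eta\Gamma_1$ with $0<\eta<1$, then $(1-\eta)\Gamma_s\subset\Gamma_s\cap(\Gamma_s+\omega)$ for all $s\le1$, so $\mathcal Fw_r(\omega)\ge(1-\eta)^d$. Hence $\mathcal Fw_r\to1$ pointwise. The densities $w_r$ therefore converge weakly to the unit mass at $0$, which gives the last assertion. □

## 6. Consistency

**Theorem 6.1** (arbitrary kernels). *In the setting of §1, every argmin estimator satisfies $D_\nu+d_\nu\to0$ almost surely in each of the following cases:*

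(a) *$S$ is bounded in $H$;*

(b) *the sample is iid and $\rho_\nu=O(\sqrt\nu)$.*

**Proof.** We check the hypothesis of Lemma 4.2. Fix $\varepsilon>0$, and choose $K$ such that the set $\{h^0\le K,\ h^*\ge1/K\}$ has probability at least $1-\varepsilon$. On this set, $y\mapsto\psi(y/h^*(\xi))$ is $2K$-Lipschitz on $[0,\infty)$.

Fix $\eta>0$. Because $H$ is separable, $\xi\mapsto k_\xi$ is a Borel map. The set just chosen therefore contains disjoint Borel sets $B_1,\dots,B_m$ of positive probability, on each of which $k_\xi$ has diameter at most $\eta$, and whose union $B$ satisfies $P(B^c)\le2\varepsilon$.

For $h\in S$, let $\bar h$ equal $P(1_{B_j}h)/P(B_j)$ on $B_j$. On $B$,
$$0\le\bar h\le K':=K/\min_jP(B_j),\qquad h(\xi)=\bar h(\xi)+\langle h,e_\xi\rangle,\qquad\|e_\xi\|\le\eta,\tag{6.1}$$
where $e_\xi$ is $k_\xi$ minus its conditional mean on the set $B_j$ containing $\xi$.

(a) Let $\|h\|\le R$ on $S$. Then $|\Phi_h-\Phi_{\bar h}|\le2KR\eta$ on $B$. The functions $1_B\Phi_{\bar h}$ form a totally bounded set in the supremum norm, so the strong law holds uniformly over them. Hence $\limsup Z_\nu\le4\varepsilon+4KR\eta$ almost surely. Let $\eta\to0$, and then $\varepsilon\to0$.

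(b) Let $\zeta_i$ be independent random signs. Symmetrization [12, Lemma 6.3] bounds the expected supremum of a centered empirical process by twice that of the signed process. The contraction principle [12, Theorem 4.12] removes $\lambda$-Lipschitz maps vanishing at $0$ from the signed process, at the cost of a factor $2\lambda$. Together with (6.1), they give
$$\mathbb E\sup_{h\in S^\nu}|(P^\nu-P)(1_B(\Phi_h+1))|\le8K\,\mathbb E\sup_{h\in S^\nu}\Big|\frac1\nu\sum_i\zeta_i1_B(\xi^i)h(\xi^i)\Big|\le8K\,\frac{mK'+\eta\rho_\nu}{\sqrt\nu}.$$
Thus
$$\limsup\mathbb EZ_\nu\le4\varepsilon+8K\eta\limsup\rho_\nu/\sqrt\nu .$$
Let $\eta\to0$, then $\varepsilon\to0$, and use (4.4). □

**Corollary 6.2** (fixed constraints). *Suppose $S$ is closed and bounded. Then, almost surely, every weak cluster point of $\{\hat h^\nu\}$ lies in $S$, agrees with $h^*$ $P$-almost everywhere, and minimizes the Kullback-Leibler discrepancy from $h^0$ over $S$.*

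**Proof.** A closed convex set is weakly closed, and weak convergence in $H$ implies pointwise convergence. Since $D_\nu\to0$, the pointwise limit is $h^*$ $P$-almost everywhere. Now use (2.1). □

This is the reproducing kernel case of [3, Corollary 7.13], without the envelope condition.

**Theorem 6.3** (spectral criterion). *Suppose $H$ is of type $\sigma$ and $N(\rho_\nu)=o(\nu)$. Then every argmin estimator satisfies $D_\nu+d_\nu\to0$ in probability. The convergence is almost sure if the sample is iid. It is also almost sure for piid samples if $\rho_\nu$ is nondecreasing and $\sum_\nu N(\rho_\nu)/\nu^2<\infty$.*

**Proof.** Fix $\varepsilon>0$. By Lusin's theorem, there are a compact $B\subset\Xi$ and a number $K$ such that $P(B^c)\le\varepsilon$ and, on $B$, $h^0\le K$, $h^*\ge1/K$ and $h^*$ is continuous. Let $\chi$ be a cutoff for $B$. Constants $C_B$ may depend on all these choices.

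Fix integers $m,\Lambda\ge2$, and use Lemma 5.1 with $v=\Lambda N(\rho_\nu)$. For large $\nu$, at most $C_Bv$ cells meet $B$. Put
$$\Delta_\nu=\sum_{Q'}|(P^\nu-P)(Q'\cap B)| .$$
The Cauchy-Schwarz inequality and pairwise independence give
$$\mathbb E\Delta_\nu^2\le C_B\,m^d\Lambda N(\rho_\nu)/\nu.\tag{6.2}$$

For $h\in S^\nu$, the function $f=\chi h$ has $\|f\|_1\le1$ and $\|f\|_\sigma\le C_B\rho_\nu$. Apply (5.1), and (5.2) with $r=\rho_\nu$. With the Cauchy-Schwarz inequality over the cells that meet $B$, this gives
$$\sum_{Q'}P(Q'\cap B)\operatorname{osc}_{Q'\cap B}h\le C_B(m^{-1}+\Lambda^{-1/2}).$$
On subsets of $B$ we have $\operatorname{osc}\Phi_h\le2K\operatorname{osc}h+\operatorname{osc}\ln h^*$. The last term tends to $0$ uniformly over the sets $Q'\cap B$.

Bound $\Phi_h$ on each $Q'\cap B$ by its supremum and its infimum there. As $|\Phi_h|\le1$, we obtain
$$Z_\nu\le P^\nu(B^c)+\varepsilon+C_B(m^{-1}+\Lambda^{-1/2})+\Delta_\nu+o(1),\tag{6.3}$$
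with a deterministic $o(1)$. Take expectations, and let first $\nu\to\infty$, then $m,\Lambda\to\infty$, then $\varepsilon\to0$. This gives $\mathbb EZ_\nu\to0$. The first two assertions follow from Lemma 4.2 and (4.4).

For the third, fix $\theta>1$ and let $\nu_j=\lceil\theta^j\rceil$. Monotonicity and the summability condition imply $\sum_jN(\rho_{\nu_j})/\nu_j<\infty$. By (6.2), $\Delta_{\nu_j}\to0$ almost surely. Then (6.3) gives $Z_{\nu_j}\to0$ almost surely. For $\nu_{j-1}<\nu\le\nu_j$, we have $S^\nu\subset S^{\nu_j}$ and hence
$$Z_\nu\le Z_{\nu_j}+2(1-\nu_{j-1}/\nu_j).$$
Let $\theta\downarrow1$ along a sequence. □

## 7. Inconsistency

From here through Proposition 7.4, $H$ is of type $\sigma$, the sample is iid, and $A=H$. The statements remain valid when $\nu$ runs through a subsequence.

**Lemma 7.1.** *The set $S$ is $L^1$-dense in the set of densities on $\Xi$, and contains a function that is positive almost everywhere. In particular, the standing assumption holds and $h^*=h^0$.*

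**Proof.** Let $f$ be a density with compact support in $\Xi$, and let $\chi$ be a cutoff for that support. By Lemma 5.2, the functions $\chi(w_r*f)$ are nonnegative, belong to $H$, and tend to $f$ in $L^1$. Normalizing them proves the first assertion.

If $\{u_j\}\subset S$ is $L^1$-dense, then $\sum_j2^{-j}u_j/(1+\|u_j\|)$ converges in $H$ and is positive almost everywhere. Normalize it to obtain $h^+$. □

**Lemma 7.2** (test functions). *Let $f\ge0$ be a fixed integrable function on $\Xi$. Let $g_\nu\ge0$ be random elements of $H$ with $\|f\|_1+\limsup\|g_\nu\|_1\le1$ almost surely. Then for every $M\ge1$,*
$$\limsup_\nu\mathbb EP^\nu\min\Big(M,\frac{f+g_\nu}{\hat h^\nu}\Big)\le1+2\limsup_\nu\frac{\mathbb E\|g_\nu\|^2}{\rho_\nu^2}.\tag{7.1}$$

**Proof.** Fix $\eta\in(0,1)$. By Lemma 7.1, there is a nonnegative $f'\in H$ with $\|f'\|_1=\|f\|_1$ and $P\{f'<(1-\eta)f\}\le\eta$. With probability tending to $1$, there is a $c\in[0,1]$ such that
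$$u=(1-\eta)(f'+g_\nu)+ch^+\in S .$$
We have $\|u\|^2\le2\|g_\nu\|^2+O(1)$. Also $u\ge(1-\eta)^2(f+g_\nu)$ outside the fixed set $\{f'<(1-\eta)f\}$. Apply (4.2) and take expectations. Then let $\nu\to\infty$ and $\eta\to0$. □

The next lemma controls the fitted values of an estimator that converges in $L^1$.

**Lemma 7.3** (fitted values). *Suppose $\|\hat h^\nu-h^0\|_1\to0$ in probability. Let $a_\nu\ge1$ and $r_\nu>0$ be numbers with $N(r_\nu)=O(\nu a_\nu)$. For every compact $B\subset\Xi$ there is a constant $C_B$, depending only on $B$ and $H$, such that for all $M\ge1$,*
$$\limsup_\nu\mathbb EP^\nu\Big[1_B\min\Big(M,\frac{(\hat h^\nu-h^0)^2}{a_\nu^2}\Big)\Big]\le C_B\limsup_\nu\frac{\rho_\nu^2N(r_\nu)}{r_\nu^2\,\nu a_\nu^2}.\tag{7.2}$$

**Proof.** Use Lemma 5.1 with $v=\Lambda\nu a_\nu$, where $\Lambda$ is so large that $v>N(r_\nu)$. Fix $K>0$. Let $I$ consist of those $i$ for which $\xi^i$ lies in $B\cap\{h^0\le K\}$ and is the only observation from that set in its cell. The expected number of indices $i\notin I$ with $\xi^i\in B$ is at most $\nu(P\{h^0>K\}+K/\Lambda)$.

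Fix $u\in S$ and a cutoff $\chi$ for $B$. Decompose $\chi(\hat h^\nu-u)=f_1+f_2$ as in Lemma 5.1. For large $\nu$,
$$\frac1\nu\sum_{i\in I}\frac{|f_1(\xi^i)|}{a_\nu}\le C\Lambda\|\hat h^\nu-u\|_1,\qquad\frac1\nu\sum_{i\in I}\frac{f_2(\xi^i)^2}{a_\nu^2}\le C_B\frac{\rho_\nu^2N(r_\nu)}{r_\nu^2\,\nu a_\nu^2}.$$
On $B$ we have $\hat h^\nu-h^0=(u-h^0)+f_1+f_2$. Moreover,
$$\min(M,(x+y+z)^2)\le3\min(M,x^2)+3\sqrt M|y|+3z^2 .$$
So, after enlarging $C_B$, the left side of (7.2) exceeds the right side by at most
$$3P\min(M,(u-h^0)^2)+3C\Lambda\sqrt M\|u-h^0\|_1+M\big(P\{h^0>K\}+K/\Lambda\big).$$
Let $u\to h^0$ in $L^1$, then $\Lambda\to\infty$, and finally $K\to\infty$. □

The test functions will be built from bumps at the observations. Fix a compact $B\subset\Xi$ with $P(B)>0$ on which $1/K\le h^0\le K$ for some $K$. Let $\chi$ be a cutoff for $B$, and put
$$G_r(x)=\frac{\chi(x)}\nu\sum_{i=1}^\nu1_B(\xi^i)\,w_r(x-\xi^i).$$
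By Lemma 5.2,
$$\|G_r\|_1\le P^\nu(B),\qquad G_r(\xi^i)\ge\frac{N(r)}{2^d\nu}\ \text{ if }\xi^i\in B,\qquad\mathbb E\|G_r\|^2\le C_0r^2\Big(\frac{N(r)}\nu+1\Big),\tag{7.3}$$
where $C_0$ does not depend on $r$ or $\nu$. For the last bound, expand the double integral in (5.5). The diagonal terms contribute at most $w_r(0)/\nu$. The other terms contribute at most $K$ in expectation.

**Proposition 7.4.** *Suppose that $N(\rho_\nu)/\nu\to c\in(0,\infty]$ along a subsequence. When $c<\infty$, put*
$$\tau=\inf_{L\ge1}\ \limsup_\nu\frac{N(L\rho_\nu)}{L^2\nu},$$
*the upper limit being taken along that subsequence. Let $\hat h^\nu$ be any argmin estimator. Then, along the subsequence:*

(i) *whatever $h^0$ may be, $d_\nu$ does not tend to $0$ in probability;*

(ii) *$\|\hat h^\nu-h^0\|_1$ does not tend to $0$ in probability in each of the following cases:*

- (α) *$c<\infty$ and $\tau=0$;*
- (β) *$c=\infty$ and $\sigma$ is regular;*
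- (γ) *$c<\infty$, and $h^0$ is supported by a closed ball $B_0\subset\Xi$, with $h^0\ge1$ on $B_0$ and $\int(h^0)^3=\infty$.*

**Proof of (i).** Fix $c'\in(0,c)$. For large $\nu$, choose $r=r_\nu\le\rho_\nu$ with $N(r)=c'\nu$. Let $Y=1_BG_r/h^0$. Separating the term $i=1$ in $G_r(\xi^1)$ gives
$$\mathbb EP^\nu Y=\mathbb EY(\xi^1)=b+\Big(1-\frac1\nu\Big)\int_Bw_r*(1_Bh^0)\longrightarrow b+P(B),$$
where $b=2^{-d}c'\operatorname{vol}B>0$.

Given $\xi^1\in B$, the variable $G_r(\xi^1)$ has mean at most $c'+K$ and variance at most $c'K$. So $\mathbb EY(\xi^1)^2$ is bounded, and there is an $M_1$ such that
$$\liminf_\nu\mathbb EP^\nu\min(M_1,Y)\ge P(B)+b/2 .$$

For $t\in(0,1)$, take $f=(1-t1_B)h^0$, $g_\nu=tG_r$ and $M=M_1+1$. The mass condition of Lemma 7.2 holds by (7.3). The function $R=1-t1_B+t\min(M_1,Y)$ takes values in $[0,M]$, and $f+g_\nu\ge Rh^0$. Therefore
$$P^\nu\min\Big(M,\frac{f+g_\nu}{\hat h^\nu}\Big)\ge P^\nu\Big[R\min\Big(1,\frac{h^0}{\hat h^\nu}\Big)\Big]\ge P^\nu R-Md_\nu .$$
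If $d_\nu\to0$ in probability, then (7.1) and (7.3) give
$$1+tb/2\le1+2C_0(c'+1)t^2 .$$
This is false for small $t$.

**Proof of (ii).** Assume that $\|\hat h^\nu-h^0\|_1\to0$ in probability.

*Case* (α). Apply Lemma 7.3 with $a_\nu=1$ and $r_\nu=L\rho_\nu$, and take the infimum over $L$. For every compact $B'\subset\Xi$ we get $\mathbb EP^\nu[1_{B'}\min(1,(\hat h^\nu-h^0)^2)]\to0$. Since $h^0>0$ $P$-almost surely, $d_\nu\to0$ in probability. This contradicts (i).

*Case* (β). Define $r=r_\nu$ by $r^2N(r)=\nu\rho_\nu^2$, and put
$$a_\nu=N(r)/\nu=\rho_\nu^2/r^2 .$$
For large $\nu$ we have $r\le\rho_\nu$. As $N(\rho)/\rho^2$ is nonincreasing, $a_\nu^2\ge N(\rho_\nu)/\nu\to\infty$. In particular $r\to\infty$.

Let $L$ be as in (1.3). Then $N(L^jr)\le2^{-j}L^{2j}N(r)$ for every $j$. Applying Lemma 7.3 with $L^jr$ in place of $r_\nu$ makes the right side of (7.2) at most $C_B2^{-j}$. Since $j$ is arbitrary and $h^0\le K$ on $B$,
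$$\mathbb EP^\nu\big[1_B\min(1,\hat h^\nu/a_\nu)\big]\to0 .$$
On the other hand, $G_r\ge2^{-d}a_\nu$ at the observations in $B$. So (7.1), with $f=0$ and $g_\nu=G_r$, gives
$$MP(B)\le1+2C_0\limsup_\nu\frac{a_\nu+1}{a_\nu}=1+2C_0 .$$
This is false for large $M$.

*Case* (γ). By case (α), we may assume $\tau>0$. Let $z=|\hat h^\nu-h^0|$. Lemma 7.3, with $a_\nu=1$ and $r_\nu=\rho_\nu$, provides a constant $C_1$ such that
$$\limsup_\nu\mathbb EP^\nu\min(M,z^2)\le C_1\quad\text{for every }M\ge1.\tag{7.4}$$
Choose $z_0\ge1$ with $C_1/z_0^2\le P(B)/2$. Then
$$\liminf_\nu\mathbb EP^\nu\frac{1_B}{h^0+z}\ge b:=\frac{P(B)}{2(K+z_0)}.\tag{7.5}$$

For large $n$, let $U=B_0\cap\{h^0\le n\}$, $J=\int_U(h^0)^3$ and $f_0=1_U(h^0)^3/J$. Note that $P(1_U(h^0)^2)=J$, and that on $U$
$$\frac{(h^0)^3}{h^0+z}\ge(h^0)^2-h^0\min(n,z).$$
The Cauchy-Schwarz inequality and (7.4) now give
$$\liminf_\nu\mathbb EP^\nu\frac{f_0}{h^0+z}\ge1-\sqrt{C_1/J}.\tag{7.6}$$

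Fix $L\ge1$ and $t\in(0,1)$. Pass to a further subsequence on which $N(L\rho_\nu)\ge\tau L^2\nu/2$, and put
$$f=(1-tL^{-2})f_0,\qquad g_\nu=tL^{-2}G_{L\rho_\nu}.$$
The mass condition of Lemma 7.2 holds. By (7.3) and $N(L\rho)\le L^2N(\rho)$, we have $\limsup\mathbb E\|g_\nu\|^2/\rho_\nu^2\le C_0(c+1)t^2$.

At the observations, $f+g_\nu\ge p:=f+2^{-d-1}\tau t1_B$. Choose $M\ge1$ to bound $p/h^0$. Then, at the observations,
$$\min\big(M,(f+g_\nu)/\hat h^\nu\big)\ge p/(h^0+z).$$
Combining (7.1), (7.5) and (7.6) gives
$$(1-tL^{-2})\big(1-\sqrt{C_1/J}\big)+2^{-d-1}\tau bt\le1+2C_0(c+1)t^2 .$$
Let $L\to\infty$ and $n\to\infty$, so that $J\to\infty$. The resulting inequality is false for small $t$. □

**Theorem 7.5** (the threshold). *Suppose $H$ is of type $\sigma$, the sample is iid, and $\rho_\nu\to\infty$. The following are equivalent.*

(a) *$N(\rho_\nu)=o(\nu)$.*

(b) *For every $h^0$ and every convex $A$ satisfying the standing assumption, every argmin estimator has $D_\nu+d_\nu\to0$ almost surely.*

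(c) *With $A=H$, for at least one $h^0$, some argmin estimator has $d_\nu\to0$ in probability.*

(d) *With $A=H$, for every $h^0$ and all radii $\rho'_\nu\le\rho_\nu$ tending to infinity, some argmin estimator with radii $\rho'_\nu$ has $\|\hat h^\nu-h^0\|_1\to0$ in probability.*

*If $\sigma$ is regular, they are also equivalent to:*

(e) *With $A=H$, for at least one $h^0$, some argmin estimator has $\|\hat h^\nu-h^0\|_1\to0$ in probability.*

**Proof.** By Theorem 6.3 and Lemma 7.1, (a) implies (b) and (d), and (b) implies (c) and (e).

Suppose (a) fails, so that $N(\rho_\nu)/\nu\to c\in(0,\infty]$ along a subsequence. Then (c) fails by Proposition 7.4(i).

To refute (d), take $c'\in(0,c)$. Choose $r_\nu$ with $N(r_\nu)=c'\nu$, and let $\rho'_\nu=\min(\rho_\nu,r_\nu)$. Along the subsequence, $N(\rho'_\nu)/\nu\to c'$. Densities as in case (γ) exist on any ball in $\Xi$ of volume less than $1$, so (d) fails.

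Finally, let $\sigma$ be regular. If $c<\infty$, iterating (1.3) gives $\tau=0$. Hence case (α) or case (β) applies, and (e) fails. □

**Corollary 7.6** (the kernel-free threshold). *Let the sample be iid and $\rho_\nu\to\infty$. The argmin estimators are consistent for all $H$, $A$ and $h^0$ allowed in §1 if and only if $\rho_\nu=O(\sqrt\nu)$. If this condition fails, there is a spectral density $\sigma$ such that, with $A=H=H_\sigma$, no argmin estimator is $L^1$-consistent in probability for any density on $\mathbb R^d$.*

**Proof.** Sufficiency is Theorem 6.1(b). If the condition fails, choose an increasing sequence $\nu_j$ such that the numbers $b_j=\nu_j/\rho_{\nu_j}^2$ satisfy $b_{j+1}\le b_j/(j+1)$. Let $B_j$ be the closed ball of volume $\nu_j$ centered at $0$, and set
$$\sigma=\sum_j\rho_{\nu_j}^{-2}1_{B_j}.$$
This is a spectral density, with $\int\sigma=\sum_jb_j$. For each fixed $L\ge1$,
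$$\nu_j\le N(L\rho_{\nu_j})\le\nu_j+L^2\nu_j\sum_{i>j}b_i/b_j=\nu_j(1+o(1)).$$
Thus $c=1$ and $\tau=0$ along $\{\nu_j\}$, and case (α) of Proposition 7.4 applies. □

One question is not settled here. Suppose $\sigma$ is irregular, and the cluster points of $N(\rho_\nu)/\nu$ include $\infty$ but no finite positive number. We do not know whether the estimator with exactly these radii can be $L^1$-consistent for all densities. By Theorem 7.5, its fitted values are inconsistent, and $L^1$-consistency fails for some density and some sequence of radii not exceeding $\rho_\nu$.

## 8. Overfitting: an example

Regularity cannot be removed from the equivalence of (a) and (e). Let $d=1$, $t_j=1/j!$ and $V_0=2$, and define $\nu_j=V_{j-1}^5$ and $V_j=\nu_j^3$. Put
$$\sigma_j(\omega)=\sum_{i\ge j}\frac{t_i}{V_i}\Big(1-\frac{|\omega|}{V_i}\Big)_+,\qquad\sigma=\sigma_1 .$$
Take $\rho_\nu=\sqrt\nu$, except that $\rho_{\nu_j}=\sqrt{\nu_j/t_j}$. The $j$-th term of $\sigma$ alone gives $N(\rho_{\nu_j})\ge\nu_j$, so (a) fails.

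**Proposition 8.1.** *Let $A=H=H_\sigma$, and let the sample be iid with $h^0=1_{[0,1]}$. Every argmin estimator satisfies $\|\hat h^\nu-h^0\|_1\to0$ in probability. Yet $P^\nu|\hat h^\nu-2|\to0$ in probability along $\nu=\nu_j$.*

**Proof.** Theorem 6.1(b) handles the indices outside $\{\nu_j\}$. So let $\nu=\nu_j$, $\rho=\rho_{\nu_j}$ and $V=V_{j-1}$. We write $o_P(1)$ for terms tending to $0$ in probability.

The kernel
$$\kappa(x)=\mathcal F^{-1}\sigma_j(x)=\sum_{i\ge j}t_i\Big(\frac{\sin\pi V_ix}{\pi V_ix}\Big)^2$$
is nonnegative. It satisfies $\kappa(0)=t_j(1+o(1))$ and $\int\kappa=\max\sigma_j\le2t_j/V_j$. The off-diagonal entries of the matrix $(\kappa(\xi^i-\xi^l))_{i,l\le\nu}$ therefore have expected sum at most $2\nu^2t_j/V_j=o(t_j)$. Consequently, the matrix has operator norm $t_j(1+o_P(1))$.

Write $\hat h^\nu=h_1+h_2$, where $\mathcal Fh_1=1_{[-V,V]}\mathcal F\hat h^\nu$. Off $[-V,V]$ we have $\sigma=\sigma_j$. The Cauchy-Schwarz argument used for (5.2), now with the matrix above, gives
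$$P^\nu h_2^2\le1+o_P(1).\tag{8.1}$$
Also $\|h_2\|_2^2\le\rho^2\max\sigma_j\le2\nu/V_j\to0$.

Since $|\mathcal F\hat h^\nu|\le1$, the function $h_1$ is $2\pi V^2$-Lipschitz. The empirical distribution function has uniform error of order $\nu^{-1/2}=V^{-5/2}$ in probability. Hence
$$(P^\nu-P)h_1=o_P(1),\qquad(P^\nu-P)|h_1-1|=o_P(1).\tag{8.2}$$
As $Ph_1\le1+\|h_2\|_2$, we conclude that $P^\nu h_1\le1+o_P(1)$ and $P^\nu\hat h^\nu\le2+o_P(1)$.

For the opposite bound, let $g=t_j^{-1}\sum_i\kappa(\cdot-\xi^i)$. Then $g\ge1$ at the observations and $\|g\|_1\le2\nu/V_j$. Since $\sigma_j\le\sigma$,
$$\|g\|^2\le t_j^{-2}\sum_{i,l}\kappa(\xi^i-\xi^l)\le\rho^2(1+o_P(1)).$$
Fix $f\in S$ and $\theta\in(0,1)$. With probability tending to $1$, the function $\theta(f+g)+ch^+$ belongs to $S^\nu$ for a suitable $c\in[0,1]$. Apply (4.1), then let $f\to h^0$ in $L^1$ and $\theta\to1$. This yields
$$P^\nu\min(4,2/\hat h^\nu)\le1+o_P(1).$$

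Put $y=\hat h^\nu/2$. By (4.3), $2\psi(y)^2\le y+\min(4,1/y)-2$, so $P^\nu\psi(y)^2=o_P(1)$. Together with $P^\nu y\le1+o_P(1)$, this gives $P^\nu|\hat h^\nu-2|=o_P(1)$.

It follows that $P^\nu h_2\ge1-o_P(1)$. By (8.1), $P^\nu(h_2-1)^2=o_P(1)$, and therefore $P^\nu|h_1-1|=o_P(1)$. Now (8.2) and $\|h_2\|_2\to0$ give $P|\hat h^\nu-1|=o_P(1)$. This is $D_\nu\to0$ in probability, which implies the $L^1$ convergence. □
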